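# A SHORT PROOF OF BENIGN-EQUIVALENCE INVARIANCE IN ABDUCTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abductive Learning (ABL) trains a concept predictor from the results of logical reasoning, without concept labels. A recent identifiability theorem states that, under four symmetry conditions, interpretations related by a benign permutation of concepts give the same distribution over training trajectories. Its proof couples two runs, compares them by induction, and then compares their transition distributions. We prove the theorem with one formula. The probability of a training record is a product of one-step probabilities, and the permutation changes none of the factors. The argument uses only two of the four conditions, and its conclusion covers the whole record as well as the parameters. The same formula gives a converse.

## 1 INTRODUCTION

A basic question in neuro-symbolic learning is how much the result of reasoning reveals about the concepts behind it. In Abductive Learning (ABL) (Zhou, 2019; Dai et al., 2019), a predictor proposes concepts, a reasoner corrects them to fit the observed result, and the corrections become training targets. Several readings of the concepts may fit the same results, a phenomenon known as *reasoning shortcuts* (Marconato et al., 2023).

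Anonymous (2026), in the paper introducing the BASIL method, shows that this ambiguity can persist throughout training. Theorem 1 of that paper, its central identifiability result, states that under suitable symmetry conditions a *benign* permutation of concept names does not affect the law of the parameter trajectory. Like earlier proofs of algorithmic equivariance (Li et al., 2021), its proof follows two runs and shows that their states remain equal. Appendix A discusses related work.

That comparison can be avoided by fixing the *training record*, the list of targets and random choices that the learner receives. The record determines every state without reference to concept names. It remains only to write down its probability, in which the symmetry is visible factor by factor. Both ingredients are classical: this is the usual explanation of label switching in mixture models (Stephens, 2000), applied to the factorization of an interaction history used in bandit theory (Lattimore & Szepesvári, 2020).

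This paper makes two contributions:

- **A one-formula proof.** We obtain the full theorem from the chain rule and one substitution, with fewer hypotheses (Section 3).
- **An account of the hypotheses.** We prove a converse and identify what the unused conditions do (Section 4).

## 2 REVISITING THE TRAINING LOOP

We use the model of Anonymous (2026), written for the whole training set at once.

**Pipeline.** Let $\mathcal P$ be a set of $k$ concept predicates and $\mathcal C$ a set of constants. A *pseudo-grounding* is an atom $p(c)$ with $p\in\mathcal P$ and $c\in\mathcal C$. A knowledge base maps finite sequences of atoms to results through a function $\mathrm R_{\mathrm{KB}}$. The training set $D=\{(\boldsymbol x^{(i)},y^{(i)})\}_{i=1}^N$ pairs input sequences with results. A predictor with parameters $\theta$ gives each input $x$ a pseudo-label $z_\theta(x)\in[k]$.

**Semantic Layer.** A fixed *abstraction* $\alpha$ sends inputs to constants, and a bijective *interpretation* $\iota:[k]\to\mathcal P$ names the pseudo-labels. A *grounding batch* consists of $N$ sequences of atoms. A *label batch* consists of $N$ sequences of pairs $(j,c)\in[k]\times\mathcal C$. Applied entrywise, $(j,c)\mapsto\iota(j)(c)$ is a bijection $s\mapsto\iota s$ from label batches to grounding batches. A permutation $\pi$ of $\mathcal P$ acts entrywise by $p(c)\mapsto\pi(p)(c)$. We write $\pi\iota$ for $\pi\circ\iota$.

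**Learning.** A state $h$ holds the parameters, the optimizer and scheduler state, and the iteration count. Let $z(h)$ be its predicted label batch, with entries $(z_\theta(x),\alpha(x))$. In one iteration, abduction corrects the prediction by sampling from a conditional distribution $M$. The label batch $S$ of the correction becomes the target of an update $U$ with randomness $\xi$:

$$\iota S\sim M(\,\cdot\mid\iota z(h)),\qquad h^+=U(h,S;\xi).\tag{1}$$

The draws depend on the past only through $h$, and $U$ may ignore the constants carried by $S$. Typically $M$ returns, for each current sequence $\boldsymbol g^{(i)}$, a minimizer of a loss $\mathcal L(\widetilde{\boldsymbol g},\boldsymbol g^{(i)})$ subject to $\mathrm R_{\mathrm{KB}}(\widetilde{\boldsymbol g})=y^{(i)}$.

## 3 INVARIANCE UNDER BENIGN SHORTCUTS

**Definition 1** (Benign Shortcut; Anonymous, 2026). A permutation $\pi$ of $\mathcal P$ is a *benign shortcut* if $\mathrm R_{\mathrm{KB}}(\pi\boldsymbol g^\star)=\mathrm R_{\mathrm{KB}}(\boldsymbol g^\star)$ for the ground-truth atoms $\boldsymbol g^\star$ of every input sequence in the support of the data distribution. The interpretations $\iota$ and $\pi\iota$ are then *benign-equivalent*.

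**Definition 2** (Training Record). The *record* of a run is the sequence $(S_t,\xi_t)_{t\ge0}$ of its targets and update randomness.

**Theorem 1** (Benign-equivalence invariance). *Let $\pi$ be a benign shortcut satisfying the symmetry conditions of Appendix B. Runs under $\iota$ and $\pi\iota$ with a common abstraction and initial state have identically distributed records, and hence identically distributed parameter trajectories. No test or selection criterion based on the record can separate the two interpretations.*

**Why it holds.** Suppose for the moment that all draws are discrete. A finite record $(s_t,\xi_t)_{t<n}$ determines the states $h_0,\dots,h_n$ through $U$ alone. If $\nu(\cdot\mid h)$ is the law of the update randomness, the record has probability

$$\prod_{t<n}M\big(\iota s_t\mid\iota z(h_t)\big)\,\nu(\xi_t\mid h_t).\tag{2}$$

One of the symmetry conditions says that $M$ is unchanged when $\pi$ is applied to both of its arguments. Replacing $\iota$ by $\pi\iota$ therefore changes no factor. Appendix B gives the full statement and the same proof without the discreteness assumption.

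**What is simplified.** The original proof constructs a coupling, checks its conditional distributions, matches the minimizers of two correction problems, and cancels inverse interpretations within an induction. It then treats independently randomized runs in a separate paragraph. Equation (2) replaces all of these steps and concerns a single run.

That closing paragraph deserves separate credit. Together with two identities from the inductive step, it already forms a proof, and it is the shortest earlier argument we know. It passes from equal target distributions to equal state transitions, and from these to equal Markov path laws. Our proof rests on the same one-step symmetry, but it does not form the state transitions or invoke uniqueness of a Markov law. The saving is substantial against the complete original proof and modest against this extract.

## 4 ROLE OF THE SYMMETRY CONDITIONS

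The original theorem assumes that $\pi$ preserves the correction loss (Condition 1), preserves feasibility (Condition 2), and commutes with abduction (Condition 3). It also assumes that the update ignores predicate names (Condition 4). Our proof uses only the last two. The results below are not needed for Theorem 1, and are proved in Appendix C.

### 4.1 Symmetry of Abduction Is Necessary and Sufficient

**Proposition 1** (Converse). *Let $\pi$ be any permutation of $\mathcal P$, and assume Condition 4. The records under $\iota$ and $\pi\iota$ have the same law from every common initial state if and only if Condition 3 holds at every batch of the form $\iota z(h)$.*

The converse concerns records because an update that ignores its targets makes the parameter trajectories agree trivially.

### 4.2 The Other Conditions Help Verify It

**Proposition 2** (Uniform tie-breaking). *Suppose abduction keeps the constants fixed and, independently for each example, chooses uniformly from the nonempty set of feasible corrections of least loss. Then Conditions 1 and 2 imply Condition 3.*

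Some restriction on tie-breaking is needed. Appendix C gives an example in which Conditions 1, 2, and 4 hold but the trajectories differ. A second example shows that a benign shortcut can violate the conditions however ties are broken.

## 5 CONCLUSION

Benign-equivalence invariance can be read directly from the probability of a training record. This gives a shorter proof with fewer hypotheses, together with a converse. As in the original theorem, the symmetry of abduction is an assumption, and it must be checked for each task and implementation.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 2 and Appendix B together contain the complete proof of Theorem 1. The paper reports no experiments.

## A RELATED WORK

**Reasoning Shortcuts.** Marconato et al. (2023) study shortcuts through the optima of the training objective. Takemura et al. (2026) examine the value permutations that preserve the solutions of a constraint problem, and Xu (2026) allows a different permutation at each position. Zhapa-Camacho & Hoehndorf (2026) describe shortcuts as orbits of a symmetry group. For training dynamics, Gao & Jiang (2026) analyze which compatible explanation a fixed-feature ABL model selects. The model, the theorem, and the four conditions considered here are due to Anonymous (2026).

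**Equivariant Algorithms.** Ng (2004) derives learning lower bounds from the symmetry of an algorithm. Li et al. (2021, Theorem C.1 and Remark C.1) give conditions under which symmetry of each update extends to a whole run, including for stochastic updates. These are the closest general precedents for Theorem 1. Our proof does not invoke them.

**Likelihood Factorization.** Mixture labels cannot be identified because permuting them preserves the likelihood (Stephens, 2000). In bandit lower bounds, the probability of a history splits into factors for the learner and factors for the environment (Lattimore & Szepesvári, 2020). Equation (2) combines these ideas, with abduction playing the part of the environment.

## B PROOF OF BENIGN-EQUIVALENCE INVARIANCE

All maps and conditional distributions are taken to be measurable. We use two elementary facts. The first is the chain rule: if $Y_t$ has conditional law $\kappa_t(\cdot\mid Y_{<t})$, then $(Y_t)_{t<n}$ has law $\prod_{t<n}\kappa_t(dy_t\mid y_{<t})$, read as an iterated integral. The second is that the law of a random sequence is determined by the laws of its finite prefixes.

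**Full statement of Theorem 1.** Fix an abstraction $\alpha$, a bijective interpretation $\iota$, a benign shortcut $\pi$, and an initial state $h_0$. Assume the conditions of Anonymous (2026):

1. (*Loss*) $\mathcal L(\pi\widetilde{\boldsymbol g},\pi\boldsymbol g)=\mathcal L(\widetilde{\boldsymbol g},\boldsymbol g)$ for all sequences $\widetilde{\boldsymbol g},\boldsymbol g$.
2. (*Feasibility*) $\mathrm R_{\mathrm{KB}}(\pi\boldsymbol g)=y^{(i)}$ if and only if $\mathrm R_{\mathrm{KB}}(\boldsymbol g)=y^{(i)}$, for every $i$ and every candidate $\boldsymbol g$.
3. (*Abduction*) For every grounding batch $G$, the distribution $M(\cdot\mid\pi G)$ is the image of $M(\cdot\mid G)$ under $\pi$. That is, $M(\pi B\mid\pi G)=M(B\mid G)$ for every measurable set $B$ of grounding batches.
4. (*Update*) Both runs use the same $U$. Given the state $h$, the variable $\xi$ is independent of the abduction draw and has the same law $\nu(\cdot\mid h)$ in both runs.

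Then the runs under $\iota$ and $\pi\iota$ started at $h_0$ have the same record law. Every statistic of the record, including the parameter trajectory, any test outcome, and any selection score, has the same law in both runs.

*Proof.* Fix $n$. A record prefix $(s_t,\xi_t)_{t<n}$ determines the states by $h_{t+1}=U(h_t,s_t;\xi_t)$, whichever interpretation is used. The target lies in a set $A$ exactly when the correction lies in $\iota A$. By Equation (1), Condition 4, and the chain rule, the law of the prefix under $\iota$ is therefore

$$\prod_{t<n}M\big(\iota(ds_t)\mid\iota z(h_t)\big)\,\nu(d\xi_t\mid h_t).\tag{3}$$

By Condition 3, replacing $\iota$ with $\pi\iota$ leaves every factor unchanged. Since $n$ is arbitrary, the records have the same law, and so does every function of them. $\square$

**Scope of the result.** The proof does not use Conditions 1 and 2 or the benignness of $\pi$. It also gives a quantitative form of the claim that ABL cannot select a representative of a benign-equivalence class.

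**Corollary B.1** (No selection beyond chance). *Let $\Gamma$ be a nonempty set of permutations, each satisfying Conditions 3 and 4. Let $\hat\iota$ be a guess of the interpretation computed from the record, the training set, the knowledge base, and independent randomness. Averaged over the interpretations $\pi\iota$ with $\pi\in\Gamma$, its success probability is at most $1/|\Gamma|$.*

*Proof.* The guess has the same law in all these runs, and the interpretations $\pi\iota$ are distinct. Hence

$$\sum_{\pi\in\Gamma}\Pr\nolimits_{\pi\iota}[\hat\iota=\pi\iota]=\sum_{\pi\in\Gamma}\Pr\nolimits_{\iota}[\hat\iota=\pi\iota]\le1.\qquad\square$$

## C ANALYSIS OF THE CONDITIONS

*Proof of Proposition 1.* The proof of Theorem 1 applies Condition 3 only at batches $\iota z(h)$, which gives sufficiency. For necessity, start both runs at $h$. Equality of the laws of their first targets gives

$$M(\pi\iota A\mid\pi\iota z(h))=M(\iota A\mid\iota z(h))$$

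for every measurable $A$. Every measurable set of grounding batches has the form $\iota A$. $\square$

*Proof of Proposition 2.* We use an observation from the original inductive step (Anonymous, 2026). With the constants fixed, each example has finitely many candidate corrections, and $\pi$ permutes them. By Conditions 1 and 2, it maps the feasible minimizers for $\boldsymbol g$ bijectively onto those for $\pi\boldsymbol g$. A bijection between finite sets preserves uniformity. Taking the product over examples gives Condition 3. $\square$

In both examples below, the training set consists of one pair of inputs with distinct constants, which we omit from the notation. The loss is Hamming distance, and the update fits its targets exactly.

**Tie-breaking by name.** Let $\mathcal P=\{p_0,p_1\}$, let the result be the XOR of the two subscripts, and let $y=1$. The swap $\pi$ is benign, and Conditions 1, 2, and 4 hold. Suppose abduction prefers $(p_0,p_1)$ in a tie. Take $\iota(1)=p_0$, $\iota(2)=p_1$, and initial pseudo-labels $(1,1)$.

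The two runs submit $(p_0,p_0)$ and $(p_1,p_1)$. Each faces a tie and receives $(p_0,p_1)$. Their targets are then $(1,2)$ and $(2,1)$, so their parameters differ after one step. Thus Condition 3 cannot be dropped.

**Addition-EvenOdd.** In this task, as specified by Anonymous (2026), the result is the sum of two digits. The supported pairs, up to order, are

$$(0,6),\ (2,8),\ (4,6),\ (4,8),\ (1,5),\ (3,7),\ (1,9),\ (3,9).$$

The shift $\pi(d)=(d+5)\bmod10$ preserves each of these sums, so it is benign. Take an example with sum $6$ whose initial prediction reads $(3,3)$ under $\iota$. This prediction is feasible, so abduction leaves it unchanged. Under $\pi\iota$ it reads $(8,8)$ and must be revised. The first targets differ, and so do the resulting parameters. Conditions 2 and 3 both fail here, so the theorem does not apply to this benign shortcut.
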